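\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A short proof of rapid mixing for coordinate Hit-and-Run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short, self-contained proof that the coordinate Hit-and-Run walk
  mixes in polynomial time on a convex body $K\subset\R^n$ with
  $[-1,1]^n\subseteq K\subseteq[-R,R]^n$. If the starting distribution has
  density at most $M$ with respect to the uniform distribution on $K$, then
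  $O(n^3R^2\ln(M/\epsilon))$ steps bring the walk within total variation
  distance $\epsilon$ of uniform. This implies the bound
  $\tilde O(n^7R^4M^4/\epsilon^4)$ of Narayanan and Srivastava, and for
  $n,R\geq2$ the factor $n^3R^2$ is optimal in the worst case. The proof uses
  the Knothe map, the AM--GM inequality and integration by parts along chords.
  It needs no conductance estimates, and takes no isoperimetric or Poincar\'e
  inequality as input.
\end{abstract}

\section{Introduction}

\subsection{Background}
Random walks have been the main tool for sampling from a high-dimensional
convex body since the work of Dyer, Frieze and Kannan~\cite{DFK91}. Among the
easiest to describe is \emph{coordinate Hit-and-Run} (CHR): pick a coordinate
direction at random, and move to a uniform point of the chord through the
current point in that direction. Ordinary Hit-and-Run, which may use any
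direction, was shown to mix rapidly by Lov\'asz~\cite{L99}. His argument does
not apply directly to CHR, because the one-step distributions from two nearby
points are typically mutually singular.

The first polynomial bounds for CHR were found independently by Narayanan and
Srivastava~\cite{NS22} and by Laddha and Vempala~\cite{LV23}. The former compare
CHR with many steps of an auxiliary Gaussian walk, and then apply the
isoperimetric inequality and the $s$-conductance theorem of Lov\'asz and
Simonovits~\cite{LS93}. The latter bound the $s$-conductance by tiling the body
with small cubes. Narayanan, Rajaraman and Srivastava~\cite{NRS25} made the
dependence on the warmth of the start logarithmic by using a Whitney
decomposition. Fernandez~\cite{F26} improved the underlying isoperimetric bound
by discretizing the Brenier map into canonical paths, with a separate routing
through shells near the boundary.

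The simplest earlier proof that we know is due to Kook and Vempala~\cite{KV26}.
For a body containing a Euclidean unit ball, they show that the spectral gap of
CHR is $\Omega(1/(n^3C_{\mathrm{PI}}))$, where $C_{\mathrm{PI}}$ is the
Poincar\'e constant of the body. They reduce the problem by duality to solving
a divergence equation in the Sobolev space $H^1_0$. The cost of a solution, the
Babu\v{s}ka--Aziz constant, is controlled by a weighted Poincar\'e constant
through a theorem of Zsupp\'an~\cite{Z20}. This constant is then bounded in
terms of $C_{\mathrm{PI}}$, which is estimated by the isoperimetric theory of
convex bodies.

\subsection{Our contribution}
We give a direct argument that needs none of these intermediate inequalities.
Write $B_\infty=[-1,1]^n$, and let $\pi$ be the uniform distribution on $K$. A
distribution is \emph{$M$-warm} if it has a density with respect to $\pi$ that
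is at most $M$.

\begin{theorem}\label{thm:intro}
  Let $K\subset\R^n$ be a closed convex body with
  $B_\infty\subseteq K\subseteq R\cdot B_\infty$, and let $\mu_k$ be the
  distribution of CHR on $K$ after $k$ steps from an $M$-warm start. For every
  $\epsilon>0$, we have $d_{TV}(\mu_k,\pi)\leq\epsilon$ as soon as
  \[
    k\geq 10^5\,n^3R^2\ln(M/\epsilon).
  \]
\end{theorem}

The main theorem of Narayanan and Srivastava~\cite[Theorems 1.1 and 6.1]{NS22}
makes the same assumptions on the body and the start. For $n\geq2$ and
$\epsilon<1/2$, it reaches the same conclusion when
$k\geq CM^4R^4n^7\epsilon^{-4}\ln^6n\,\ln(2M/\epsilon)$, where $C$ is an
absolute constant. Since $M,R\geq1$ and $n^4\ln^6n\geq1$, it follows from
Theorem~\ref{thm:intro} with $C=10^5$.

Under our hypotheses $C_{\mathrm{PI}}=O(nR^2)$, so the result of~\cite{KV26}
gives a mixing time of $O(n^4R^2\ln(M/\epsilon))$. Theorem~\ref{thm:intro} saves
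a factor of $n$ here, and Appendix~\ref{app:lower} shows that $n^3R^2$ is the
right worst-case order for $n,R\geq2$. We do not recover the bound
of~\cite{KV26} in terms of $C_{\mathrm{PI}}$, which is the better one when
$C_{\mathrm{PI}}$ is much smaller than $R^2$.

\subsection{Technical overview and discussion}
To bound the spectral gap, one must show that a function is nearly constant if,
for each $i$, it is close to a function that does not depend on $x_i$. After a
truncation at the median, as in the usual proof of Cheeger's inequality, it is
enough to treat a probability density $f$ that vanishes on half of $K$. We have
to show that $f$ cannot be close to each of $n$ functions $q_i\geq0$, where
$q_i$ does not depend on $x_i$.

Let $T$ be the Knothe map from $f\,d\pi$ to $\pi$, and let $w$ be a concave
cutoff that vanishes on $\partial K$. We integrate the divergence of the vector
field $w(x)(T(x)-x)$ against $f$. Since $T$ spreads mass out, the AM--GM
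inequality shows that the integral is at least $1/4$. On the other hand, the
$i$th term of the divergence has nonpositive integral along every chord in
direction $i$, and hence also against $q_i$. That term is bounded below, because
$T_i$ is monotone in $x_i$. These facts force a gap between $f$ and the $q_i$
(Section~\ref{sec:key}). The spectral gap and the mixing time then take a few
lines each (Sections~\ref{sec:gap} and~\ref{sec:mixing}).

Several of the ingredients come from earlier work. Applying AM--GM to the
divergence of the Knothe map~\cite{K57,R52} is the idea of Gromov's proof of the
classical isoperimetric inequality~\cite{G86}. Cabr\'e, Ros-Oton and
Serra~\cite{CRS16} combine AM--GM with the tangent inequality for a concave
weight. Ascolani, Lavenant and Zanella~\cite{ALZ24} use Knothe maps to analyze
the Gibbs sampler for smooth log-concave densities, and mass transport was
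applied to CHR in~\cite{F26}. Testing against the divergence of a field that
vanishes on $\partial K$, one chord at a time, is the first step
of~\cite{KV26}. What we add is the observation that no divergence equation has
to be solved and no Sobolev norm has to be bounded. One-sided estimates suffice,
and the explicit field above satisfies them.

\section{Preliminaries}

\paragraph{Notation}
Throughout, $K$ is as in Theorem~\ref{thm:intro} and all functions are Borel. We
write $\int g$ for $\int_Kg\,d\pi$ and $\norm{g}$ for the norm in $L^2(\pi)$.
Also, $\Var g=\min_{c\in\R}\norm{g-c}^2$ and $a_+=\max\{a,0\}$. Derivatives are
meant pointwise almost everywhere (a.e.), not as distributions.

\subsection{The coordinate Hit-and-Run walk}
An \emph{$i$-chord} is a nonempty intersection of $K$ with a line parallel to
the $i$th coordinate axis. Let $P_ig(x)$ be the average of $g$ over the
$i$-chord through $x$, or $g(x)$ if that chord is a single point. This is the
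conditional expectation of $g$ under $\pi$ given the coordinates other than
$x_i$, so $P_i$ is an orthogonal projection in $L^2(\pi)$. The transition
operator of CHR is
\[
  P=\frac1n\sum_{i=1}^nP_i .
\]
It is self-adjoint. Thus, if $\mu_0$ has density $h$ with respect to $\pi$, then
$\mu_k$ has density $P^kh$.

\subsection{The Knothe map}
The Knothe map transports one distribution to another by matching conditional
quantiles, one coordinate at a time. We recall its construction, which requires
no smoothness, in Appendix~\ref{app:knothe}.

\begin{fact}[Knothe~\cite{K57}, Rosenblatt~\cite{R52}]\label{fact:knothe}
  Let $f\geq0$ satisfy $\int f=1$. There is a Borel map
  $T=(T_1,\dots,T_n)\colon K\to R\cdot B_\infty$ such that
  \begin{enumerate}
  \item[(i)] $T_i$ is a nondecreasing function of $x_i$ on every $i$-chord;
  \item[(ii)] if $X$ has distribution $f\,d\pi$, then $T(X)$ has distribution
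    $\pi$;
  \item[(iii)] $\prod_i\partial_iT_i=f$ a.e.\ on $\{f>0\}$.
  \end{enumerate}
\end{fact}

\subsection{A concave cutoff}

\begin{proposition}\label{prop:cutoff}
  There is a concave Lipschitz function $w\colon K\to[0,1]$ that vanishes on
  $\partial K$ and satisfies $\pi(w=1)\geq3/4$ and
  $\sum_i|\partial_iw|\leq4n$ a.e.
\end{proposition}
\begin{proof}
  The gauge $\gamma(x)=\inf\{t>0:x\in tK\}$ is convex and subadditive, and it
  equals $1$ on $\partial K$. As $B_\infty\subseteq K$, we have
  $\gamma(x)\leq\norm{x}_\infty$, and so
  $|\gamma(x)-\gamma(y)|\leq\norm{x-y}_\infty$. Take
  $w=\min\{1,4n(1-\gamma)\}$. This function is concave and $4n$-Lipschitz for
  $\norm{\cdot}_\infty$, so its gradient exists a.e.\ and has $\ell_1$-norm at
  most $4n$. It equals $1$ on $(1-\frac1{4n})K$, a set of $\pi$-measure
  $(1-\frac1{4n})^n\geq\frac34$.
\end{proof}

\section{Functions that are constant on chords}\label{sec:key}

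The following lemma is the main step of the proof.

\begin{lemma}\label{lem:key}
  Let $f,F,q_1,\dots,q_n$ be bounded functions on $K$ such that, for each $i$,
  the function $q_i$ is constant on every $i$-chord and $0\leq f\leq q_i\leq F$.
  If $\pi(f=0)\geq1/2$, then
  \[
    \int F\leq37\,nR\int(F-f).
  \]
\end{lemma}
\begin{proof}
  The claim is trivial if $\int f=0$, so by scaling we may assume $\int f=1$.
  Take $T$ from Fact~\ref{fact:knothe} and $w$ from
  Proposition~\ref{prop:cutoff}, and set
  \[
    D_i=\partial_i\bigl(w\,(T_i-x_i)\bigr)
       =w\,(\partial_iT_i-1)+(T_i-x_i)\,\partial_iw .
  \]
  We bound $\int f\sum_iD_i$ from both sides.

  \medskip\noindent\textbf{Upper bound.}
  Since $\partial_iT_i\geq0$ and $|T_i-x_i|\leq2R$, we have
  \begin{equation}\label{eq:onesided}
    -D_i\leq1+2R\,|\partial_iw| .
  \end{equation}
  Fix an $i$-chord $\ell$. On $\ell$ the function $T_i$ is nondecreasing, so its
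  Stieltjes measure $dT_i$ dominates $\partial_iT_i\,dx_i$. As $w$ is
  nonnegative and vanishes at both ends of $\ell$, integration by parts gives
  \[
    \int_\ell w\,(\partial_iT_i-1)\,dx_i
    \leq\int_\ell w\,(dT_i-dx_i)
    =-\int_\ell(T_i-x_i)\,\partial_iw\,dx_i .
  \]
  That is, $\int_\ell D_i\,dx_i\leq0$. Together with~\eqref{eq:onesided}, this
  shows that $D_i$ is integrable on $K$. Since $q_i$ is a nonnegative constant
  on each $i$-chord, Fubini's theorem gives $\int q_iD_i\leq0$. Using
  \eqref{eq:onesided} and $0\leq q_i-f\leq F-f$, we get
  \[
    \int fD_i\leq\int(q_i-f)(-D_i)\leq\int(F-f)\bigl(1+2R\,|\partial_iw|\bigr).
  \]
  Summing over $i$ yields
  \begin{equation}\label{eq:upper}
    \int f\sum_iD_i\leq(n+8nR)\int(F-f)\leq9nR\int(F-f).
  \end{equation}

  \medskip\noindent\textbf{Lower bound.}
  At almost every point of $\{f>0\}$, the $n+1$ nonnegative numbers
  $\partial_1T_1,\dots,\partial_nT_n,1/f$ have product $1$, and $T(x)\in K$. The
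  AM--GM inequality and the concavity of $w$ give, respectively,
  \[
    \sum_i(\partial_iT_i-1)\geq1-\frac1f
    \qquad\text{and}\qquad
    \sum_i(T_i-x_i)\,\partial_iw\geq w\circ T-w .
  \]
  Hence $\sum_iD_i\geq w\circ T-w/f$ at these points. Multiply by $f$ and
  integrate over $\{f>0\}$. Fact~\ref{fact:knothe}(ii) gives
  $\int_{\{f>0\}}f\cdot(w\circ T)=\int w$, so
  \begin{equation}\label{eq:lower}
    \int f\sum_iD_i\geq\int w-\int_{\{f>0\}}w=\int_{\{f=0\}}w\geq\frac14 .
  \end{equation}
  The last step uses $\pi(f=0)\geq1/2$ and $\pi(w=1)\geq3/4$.

  \medskip
  By~\eqref{eq:upper} and~\eqref{eq:lower}, $\int f=1\leq36nR\int(F-f)$. Adding
  $\int(F-f)$ to both sides proves the lemma.
\end{proof}

\section{The spectral gap of coordinate Hit-and-Run}\label{sec:gap}

We apply Lemma~\ref{lem:key} with the $q_i$ built from the chord averages of a
test function.

\begin{lemma}\label{lem:gap}
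  Let $C_0=5\cdot10^4$. Every bounded function $g$ on $K$ satisfies
  \[
    \Var g\leq C_0\,n^2R^2\sum_{i=1}^n\norm{g-P_ig}^2 .
  \]
\end{lemma}
\begin{proof}
  Adding a constant to $g$ changes neither side, so assume that $0$ is a median
  of $g$. Put $\rho=\max_i|g-P_ig|$ and
  \[
    f=(g-\rho)_+^2,\qquad q_i=(P_ig)_+^2,\qquad F=(g+\rho)_+^2 .
  \]
  Then $0\leq f\leq q_i\leq F$, and $f=0$ wherever $g\leq0$, so
  Lemma~\ref{lem:key} applies. Moreover,
  $F-f=(\sqrt F-\sqrt f)(\sqrt F+\sqrt f)\leq4\rho\sqrt F$. By the lemma and the
  Cauchy--Schwarz inequality,
  \[
    \norm{\sqrt F}^2\leq148\,nR\int\rho\sqrt F
    \leq148\,nR\,\norm{\rho}\,\norm{\sqrt F}.
  \]
  Thus $\norm{g_+}\leq\norm{\sqrt F}\leq148\,nR\,\norm{\rho}$. The same argument
  applies to $-g$, with the same $\rho$. Therefore
  \[
    \Var g\leq\norm{g_+}^2+\norm{(-g)_+}^2\leq2\cdot148^2\,n^2R^2\norm{\rho}^2 .
  \]
  Finally, $2\cdot148^2\leq C_0$ and $\rho^2\leq\sum_i(g-P_ig)^2$.
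\end{proof}

\section{Mixing time of coordinate Hit-and-Run}\label{sec:mixing}

The standard passage from a spectral gap to a mixing bound now gives
Theorem~\ref{thm:intro} in the following form.

\begin{theorem}\label{thm:main}
  Let $K\subset\R^n$ be a closed convex body with
  $B_\infty\subseteq K\subseteq R\cdot B_\infty$, and start CHR on $K$ from an
  $M$-warm distribution $\mu_0$. For every integer $k\geq0$,
  \[
    d_{TV}(\mu_k,\pi)\leq\frac{\sqrt M}{2}
    \exp\Bigl(-\frac{k}{10^5\,n^3R^2}\Bigr).
  \]
  In particular, $d_{TV}(\mu_k,\pi)\leq\epsilon$ whenever
  $k\geq10^5\,n^3R^2\ln(M/\epsilon)$.
\end{theorem}
\begin{proof}
  Let $g$ be bounded with $\int g=0$. By convexity of $\norm{\cdot}^2$,
  Pythagoras' theorem and Lemma~\ref{lem:gap},
  \[
    \norm{Pg}^2\leq\frac1n\sum_i\norm{P_ig}^2
    =\norm{g}^2-\frac1n\sum_i\norm{g-P_ig}^2
    \leq\Bigl(1-\frac1{C_0n^3R^2}\Bigr)\norm{g}^2 .
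  \]
  The function $Pg$ is again bounded with mean zero, so this can be iterated.
  Let $h$ be the density of $\mu_0$ with respect to $\pi$. Then
  $\norm{h-1}^2\leq\int h^2\leq M$, and
  \[
    d_{TV}(\mu_k,\pi)=\frac12\int|P^k(h-1)|
    \leq\frac12\norm{P^k(h-1)}
    \leq\frac{\sqrt M}{2}\exp\Bigl(-\frac{k}{2C_0n^3R^2}\Bigr).\qedhere
  \]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALZ24} F.~Ascolani, H.~Lavenant and G.~Zanella, \emph{Entropy
  contraction of the Gibbs sampler under log-concavity}, arXiv:2410.00858, 2024.

\bibitem{CRS16} X.~Cabr\'e, X.~Ros-Oton and J.~Serra, \emph{Sharp isoperimetric
  inequalities via the ABP method}, J. Eur. Math. Soc. \textbf{18} (2016),
  2971--2998.

\bibitem{DFK91} M.~Dyer, A.~Frieze and R.~Kannan, \emph{A random polynomial-time
  algorithm for approximating the volume of convex bodies}, J. ACM \textbf{38}
  (1991), 1--17.

\bibitem{F26} M.~Fernandez V, \emph{Improved $\ell_0$-isoperimetry for convex
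  bodies via mass transport}, arXiv:2608.27854, 2026.

\bibitem{G86} M.~Gromov, \emph{Isoperimetric inequalities in Riemannian
  manifolds}, Appendix I in V.~D.~Milman and G.~Schechtman, Asymptotic Theory of
  Finite Dimensional Normed Spaces, Lecture Notes in Math. 1200, Springer, 1986.

\bibitem{K57} H.~Knothe, \emph{Contributions to the theory of convex bodies},
  Michigan Math. J. \textbf{4} (1957), 39--52.

\bibitem{KV26} Y.~Kook and S.~S.~Vempala, \emph{Spectral gaps of Hit-and-Run and
  Coordinate Hit-and-Run}, arXiv:2608.16878, 2026.

\bibitem{LV23} A.~Laddha and S.~S.~Vempala, \emph{Convergence of Gibbs sampling:
  coordinate Hit-and-Run mixes fast}, Discrete Comput. Geom. \textbf{70} (2023),
  406--425.

\bibitem{L99} L.~Lov\'asz, \emph{Hit-and-run mixes fast}, Math. Program.
  \textbf{86} (1999), 443--461.

\bibitem{LS93} L.~Lov\'asz and M.~Simonovits, \emph{Random walks in a convex
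  body and an improved volume algorithm}, Random Structures Algorithms
  \textbf{4} (1993), 359--412.

\bibitem{NRS25} H.~Narayanan, A.~Rajaraman and P.~Srivastava, \emph{Sampling
  from convex sets with a cold start using multiscale decompositions}, Probab.
  Theory Related Fields \textbf{191} (2025), 1169--1232.

\bibitem{NS22} H.~Narayanan and P.~Srivastava, \emph{On the mixing time of
  coordinate Hit-and-Run}, Combin. Probab. Comput. \textbf{31} (2022), 320--332.
  Theorem numbers refer to arXiv:2009.14004.

\bibitem{R52} M.~Rosenblatt, \emph{Remarks on a multivariate transformation},
  Ann. Math. Statist. \textbf{23} (1952), 470--472.

\bibitem{Z20} S.~Zsupp\'an, \emph{Connections between optimal constants in some
  norm inequalities for differential forms}, Z. Anal. Anwend. \textbf{39}
  (2020), 171--184.

\end{thebibliography}

\appendix

\section{The standard construction of the Knothe map}\label{app:knothe}

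\begin{proof}[Proof of Fact~\ref{fact:knothe}]
  First let $p$ and $r$ be probability densities on $[-R,R]$, with distribution
  functions $G_p$ and $G_r$. The quantile map
  \[
    \tau(t)=\min\{s\in[-R,R]:G_r(s)\geq G_p(t)\}
  \]
  is nondecreasing, sends $p$ to $r$, and satisfies $G_r\circ\tau=G_p$. For
  $p$-almost every $t$, the derivative $\tau'(t)$ exists, $G_p'(t)=p(t)$, and
  $G_r'(\tau(t))=r(\tau(t))$. The last equality holds because $\tau(t)$ has
  density $r$, and so almost surely avoids the null set where $G_r'=r$ fails. By
  the chain rule,
  \begin{equation}\label{eq:oned}
    r(\tau(t))\,\tau'(t)=p(t)\qquad\text{for $p$-almost every }t .
  \end{equation}

  Now let $p$ and $r$ be the Lebesgue densities of $f\,d\pi$ and $\pi$ on
  $[-R,R]^n$, and write $x_{<i}=(x_1,\dots,x_{i-1})$. Factor them a.e.\ as
  $p(x)=\prod_ip_i(x_i\mid x_{<i})$ and $r(y)=\prod_ir_i(y_i\mid y_{<i})$. Here
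  the factors are Borel conditional densities, taken to be uniform on $[-R,R]$
  where they would be undefined. For $i=1,\dots,n$ in turn, let
  $T_i(x)=\tau(x_i)$, where $\tau$ is the quantile map from
  $p_i(\cdot\mid x_{<i})$ to $r_i(\cdot\mid T_{<i}(x))$. The function $T_i$ is
  Borel, since $T_i(x)\leq s$ is equivalent to an inequality between two
  conditional distribution functions.

  As $T_{<i}(x)$ depends only on $x_{<i}$, the map $\tau$ does not depend on
  $x_i$, which gives~(i). If $X$ has density $p$, then conditionally on $X_{<i}$
  the variable $T_i(X)$ has density $r_i(\cdot\mid T_{<i}(X))$. This gives~(ii)
  by induction on $i$. Multiplying the $n$ instances of~\eqref{eq:oned} shows
  that $r(T(x))\prod_i\partial_iT_i(x)=p(x)$ for $p$-almost every $x$. Since
  $p=f/\vol(K)$ on $K$, and $r(T(X))=1/\vol(K)$ almost surely by~(ii), this
  is~(iii).
\end{proof}

\section{A matching lower bound}\label{app:lower}

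This appendix is not used in the proof of Theorem~\ref{thm:intro}. The example
is a tube around the main diagonal. Similar slanted cylinders appear
in~\cite{LV23,F26} as examples of poor isoperimetry.

\begin{proposition}
  For all $n\geq2$ and $R\geq2$, there are a closed convex body $K$ with
  $B_\infty\subseteq K\subseteq R\cdot B_\infty$ and a $2$-warm start such that
  $d_{TV}(\mu_k,\pi)>1/200$ for all $k\leq n^3R^2/400$.
\end{proposition}
\begin{proof}
  Let $K=\{x\in R\cdot B_\infty:|x_i-x_j|\leq2\text{ for all }i,j\}$ and
  $g(x)=\max_ix_i$. Under $\pi$, the density of $g$ at $t\in[-R,R]$ is
  proportional to $\min\{2,t+R\}^{n-1}$. It attains its maximum on an interval
  of length $2R-2\geq R$, so it is at most $1/R$. Hence $\Var g\geq R^2/12$.

  Let $\delta$ be the difference between the two largest coordinates of $x$.
  Given the indices and values of the largest and smallest coordinates, the
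  other $n-2$ are independent and uniform on the interval between them, whose
  length $L$ is at most $2$. The conditional mean of $\delta^2$ is therefore
  $2L^2/(n(n-1))\leq16/n^2$. Since $P_ig$ is the best $L^2$ approximation of $g$
  that does not depend on $x_i$,
  \[
    n\,\langle g,(I-P)g\rangle=\sum_i\norm{g-P_ig}^2
    \leq\sum_i\norm{g-\max_{j\neq i}x_j}^2=\int\delta^2\leq\frac{16}{n^2}.
  \]

  Put $u=(g-\int g)/(2R)$. Then $|u|\leq1$, so $\mu_0=(1+u)\,d\pi$ is a $2$-warm
  distribution. The spectrum of $P$ lies in $[0,1]$, where
  $\lambda^k\geq1-k(1-\lambda)$. Thus, for $k\leq n^3R^2/400$,
  \[
    2\,d_{TV}(\mu_k,\pi)\geq\langle u,P^ku\rangle
    \geq\norm{u}^2-k\,\langle u,(I-P)u\rangle
    \geq\frac1{48}-\frac{4k}{n^3R^2}>\frac1{100}.\qedhere
  \]
\end{proof}

\end{document}
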